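\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eop}{\ \textbf{(End of Proof)}}

\title{The Value of Unlabeled Data\\ in Sequential Multiclass Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
In sequential prediction, a learner assigns probabilities to the labels of inputs
drawn from an unknown distribution and pays the logarithmic loss.
For two labels, it was recently proved that knowledge of the input distribution
does not change the order of the minimax loss.
This paper shows that the statement fails for many labels, and determines how much
unlabeled data is needed to restore it.
For classes with $K$ labels and DS dimension $d$, with $T$ rounds and $\alpha$
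unlabeled inputs per round, the minimax loss has the order
\[
d\ln\frac{KT}{d}+\frac{d\,\ln K\,\ln (T/d)}{1+\ln(1+\alpha)} .
\]
The coefficient of $d\ln T$ is asymptotic to $\max\{1,\ln K/(1+\ln(1+\alpha))\}$
when $\alpha$ is large, or when $d$ and $K$ are large.
We also determine the order of the stochastic sequential covering entropy
for multiclass classes and for real-valued classes of finite pseudo-dimension.
At scale $1/T$, the latter is $d\ln^2T$ in the worst case.
\end{abstract}

\section{Introduction}
Sequential probability assignment is a basic model of online learning and of
compression with side information.
In each of $T$ rounds, an input is drawn from a distribution $\mu$,
the learner announces a distribution on the labels, and the label is revealed.
Inputs without labels are often cheap, so it is natural to ask what they are worth.
In batch learning, the question of whether they can save more than a constant factor
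has a long history \cite{BLP,DSS,GPS}.

In the sequential problem, the case of two labels has been studied in detail.
For a class of VC dimension $d$, Bhatt and Kim \cite{BK} obtained regret $O(d\ln T)$
when $\mu$ is known, and asked whether this is attainable when it is not.
The bound $O(d\ln^2T)$ for unknown $\mu$ was proved in \cite{BFR,WHGS}.
The second of these papers introduced stochastic sequential covers
and asked whether the extra logarithm is necessary.
Wu and Szpankowski \cite{WS} recently removed it.
For two labels, then, unlabeled data do not improve the worst-case order $d\ln T$.

To our knowledge, the question has remained open for functions with more than two values.
With $K$ labels, the cost is $O(d\ln (KT))$ if all inputs are shown in advance.
If they arrive one at a time, the method of \cite{WHGS} encodes the time and the label
of each of about $d\ln T$ mistakes, which costs $d\ln T\ln(KT)$.
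There is a similar gap for real-valued classes.
Their covers in \cite{WHGS} are larger than fixed-design covers by logarithmic factors
in the exponent, while the lower bounds there come from fixed designs.

\begin{table}[t]
\centering
\caption{Order of the minimax loss for $T\ge\max\{d^2,K\}$}
\begin{tabular}{|c|c|c|}
\hline
Information on the inputs & Two labels & $K$ labels (this paper)\\
\hline
No unlabeled data & $d\ln T$ \cite{WS} & $d\ln T\,\ln K$\\
\hline
$\alpha$ unlabeled inputs per round & $d\ln T$ &
$d\ln T\,\bigl(1+\frac{\ln K}{1+\ln(1+\alpha)}\bigr)$\\
\hline
Known distribution & $d\ln T$ \cite{BK} & $d\ln T$\\
\hline
\end{tabular}
\label{tab:order}
\end{table}

Our goal is to close these gaps. Table~\ref{tab:order} shows the outcome.
There are three contributions.
(1) We determine the minimax loss up to absolute constants, simultaneously in $d$, $K$,
$T$ and $\alpha$. Unlabeled data can save a factor as large as $\ln T$.
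(2) We determine the leading coefficient for large $\alpha$, and for large $d$ and $K$.
About $K$ unlabeled inputs per round are necessary and sufficient
to match a learner who knows $\mu$.
(3) We determine the order of the stochastic sequential covering entropy
for multiclass classes and for classes of finite pseudo-dimension.

Several ingredients come from earlier work.
Yamazaki \cite{Yam} expressed the error of label estimation in regular parametric models
as a difference of two free energies whose $\ln n$ terms cancel,
including the case where part of the sample is unlabeled.
We use a cancellation of this kind for a combinatorial free energy.
For two labels, our partition function counts shattered sets, as in Pajor's inequality
\cite{Pajor} and the potentials of \cite{AHHM,GHMS}.
Linear algebra was applied to the DS dimension in \cite{HMMS,Pab}.
The leave-one-out arguments follow \cite{HLW}, the reversed martingale follows \cite{WHGS},
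and one lower bound uses linear secret sharing \cite{Shamir,Brickell}.
Everything that we need from these works is proved below.

Section~\ref{sec:pred} describes the prediction problem and an example.
Section~\ref{sec:def} defines the minimax loss and two prediction methods.
Section~\ref{sec:main} states the main results.
Sections~\ref{sec:disc} and \ref{sec:conc} contain the discussion and the conclusions,
and the appendix contains the proofs.

\section{Predictions with Unlabeled Data}
\label{sec:pred}
Let $\mathcal Y=\{0,\dots,K-1\}$ with $K\ge2$, and let $H$ be a known class of functions
from an input space $\mathcal X$ to $\mathcal Y$.
A distribution $\mu$ on $\mathcal X$ and a function $h\in H$ are fixed and unknown.
The main inputs $x_1,x_2,\dots$ and the supplementary inputs $\tilde x_1,\tilde x_2,\dots$
are drawn independently from $\mu$, and $y_n=h(x_n)$.
Fix a real number $\alpha\ge0$, and write
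\[
\beta=1+\alpha
\]
throughout. In round $n$, the learner has seen
\[
(x_1,y_1),\dots,(x_{n-1},y_{n-1}),\qquad x_n,\qquad
\tilde x_1,\dots,\tilde x_{\lfloor\alpha n\rfloor},
\]
and announces a distribution $Q_n$ on $\mathcal Y$.
Noisy and adversarial outcomes are treated in Section~\ref{sec:disc}.

The following \emph{prefix class} shows why the number of labels matters.
A hypothesis is an infinite word over $\{1,\dots,K-1\}$, and an input is a finite word.
If the input is a prefix of the hypothesis, its label is the next letter.
Otherwise, its label is $0$.
Let $\mu$ be spread over many prefixes of a random word.
A learner who sees all $T$ inputs in advance reads almost all labels from the longest one,
and pays $\ln(K-1)$ once.
A sequential learner pays this amount whenever an input is longer than all earlier ones,
which happens about $\ln T$ times.
Supplementary inputs help by exposing letters before they have to be predicted.

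\section{Formal Definitions of Loss Functions and Prediction Methods}
\label{sec:def}
For $V\subseteq H$ and a finite indexed family $A$ of inputs, let
$V_A\subseteq\mathcal Y^A$ be the set of label patterns of $V$ on $A$.
Families may contain repeated inputs, and $A+x$ is $A$ with one more entry $x$.
Put $V^{x,y}=\{h\in V:h(x)=y\}$.
We assume that $H_A$ depends measurably on $A$, which is automatic for countable $\mathcal X$.

A \emph{line} in $\mathcal Y^A$ is obtained by fixing all coordinates but one.
A \emph{pseudo-cube} is a nonempty subset of $\mathcal Y^A$ that meets no line in exactly one point.
The \emph{DS dimension} of $H$ is the largest $|A|$ for which $H_A$ contains a pseudo-cube \cite{DS}.
It is the VC dimension when $K=2$, and it characterizes multiclass learnability \cite{BCDMY}.
The \emph{pseudo-dimension} is the largest $m$ for which there are inputs $x_1,\dots,x_m$
and thresholds $z_1,\dots,z_m$ such that $(1\{h(x_i)>z_i\})_{i\le m}$ takes all $2^m$ values.

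The loss and the minimax loss are
\begin{align*}
L_T(h)=\sum_{n=1}^T-\ln Q_n(h(x_n)),\qquad
R_T(d,K,\alpha)=\sup_H\,\inf_Q\,\sup_{\mu,\,h\in H}E[L_T(h)],
\end{align*}
where $H$ ranges over the classes of DS dimension at most $d$, and $d\ge1$.
We write $R_T(d,K,\infty)$ when the learner is told $\mu$.
The minimax loss is nonincreasing in $\alpha\in[0,\infty]$.
Indeed, inputs can be discarded, and a learner who knows $\mu$ can average
the prediction over simulated inputs.

Both of our methods use the following partition function.
Let $C(V,A)$ be the space of real functions on $\mathcal Y^A$ that vanish outside $V_A$
and have sum zero on every line. Put $\delta(V,A)=\dim C(V,A)$.
Thus $\delta(V,\emptyset)$ is $1$ if $V\neq\emptyset$ and $0$ otherwise.
For a family $U$ of unlabeled inputs with weights $w_i\in[0,1]$, define
\begin{align}
Z(V,U,w)&=\sum_{A\subseteq U}\delta(V,A)\prod_{i\in A}w_i,\nonumber\\
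p(y|x,V,U,w)&=\frac{Z(V^{x,y},U,w)}{\sum_{y'}Z(V^{x,y'},U,w)}.\label{eq:p}
\end{align}
If $V$ is empty, $p$ is uniform. We omit $w$ when all weights are one.
Let $V_s$ be the set of hypotheses that agree with the first $s$ labels.
Both methods have a parameter $0<\epsilon\le1/4$.

The first method averages over the fraction $r$ of inputs whose labels are used.
\begin{definition}[The label-dropping method]
Let $n_0=\lceil4d/\epsilon\rceil$, $r_0=\epsilon/\beta$, $r_1=1-\epsilon$ and
$\psi(r)=\min\{\beta,1/r\}$. For $n\le n_0$, $Q_n$ is uniform.
For $n>n_0$, let $\nu$ be uniform on $(n-1,n]$, and let $r$ be independent of $\nu$
with density proportional to $\psi$ on $[r_0,r_1]$. Put
\[
\tau=\nu\psi(r),\qquad s=\lceil r\tau\rceil,\qquad t=\lfloor\tau\rfloor .
\]
Let $U$ be the first $t-s$ entries of
$x_s,\dots,x_{n-1},\tilde x_1,\dots,\tilde x_{\lfloor\alpha n\rfloor}$.
Then $Q_n$ is the average of $p(\cdot|x_n,V_{s-1},U)$ over $(\nu,r)$.
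\end{definition}
This is well defined because $1\le s\le n$, $t\le n+\lfloor\alpha n\rfloor$
and $t-s\ge\epsilon\tau-2>0$.

The second method uses all labels. It admits each supplementary input
with weight zero and raises the weight gradually.
\begin{definition}[The graded-weight method]
Let $\alpha\ge2$, and put
\[
\kappa=\frac{\max\{1,\ln K/\ln\alpha\}+\epsilon}{1-\epsilon},\qquad
\omega=\alpha^{-(1-\epsilon)\kappa}.
\]
For real $\nu\ge1$, the weight of $\tilde x_i$ is
\[
w_i(\nu)=\min\bigl\{1,\ \max\{0,\ (\alpha^\epsilon\nu/i)^\kappa-\omega\}\bigr\}.
\]
Then $Q_n=p(\cdot|x_n,V_{n-1},\tilde U,w(n))$, where $\tilde U$ is the family of supplementary inputs.
\end{definition}
Since $w_i(\nu)=0$ for $i\ge\alpha\nu$, only available inputs enter this prediction.

\section{Asymptotic Analysis of the Minimax Loss}
\label{sec:main}
\subsection{Order and Leading Coefficient}
\begin{theorem}[The order of the minimax loss]
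\label{th:order}
For all $d\ge1$, $K\ge2$, $\alpha\ge0$ and $T\ge2d$,
\[
R_T(d,K,\alpha)=\Theta\biggl(d\ln\frac{KT}{d}+\frac{d\,\ln K\,\ln(T/d)}{1+\ln\beta}\biggr),
\]
where the implied constants are absolute.
\end{theorem}
Let $c^-$ and $c^+$ be the lower and upper limits of $R_T(d,K,\alpha)/(d\ln T)$
as $T\to\infty$, and define
\[
c_*=\max\biggl\{1,\ \frac{\ln K}{1+\ln\beta}\biggr\}.
\]
\begin{theorem}[The leading coefficient]
\label{th:coef}
Along any sequence of triples $(d,K,\alpha)$ with $K\beta\to\infty$,
we have $c^+\le(1+o(1))c_*$.
If, in addition, $d\beta\to\infty$ or $\alpha=0$, then $c^-\ge(1-o(1))c_*$.
\end{theorem}
The next corollary compares the learner with one who knows $\mu$.
\begin{corollary}
\label{cor:value}
For $T\ge2d$,
\[
\frac{R_T(d,K,0)}{R_T(d,K,\infty)}=\Theta\bigl(\min\{\ln K,\ \ln(T/d)\}\bigr).
\]
For fixed $d$ and $K$, $R_T(d,K,\infty)/(d\ln T)\to1$.
If $\alpha=K^\gamma$ with $\gamma>0$ fixed, both $c^-$ and $c^+$ tend to
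$\max\{1,1/\gamma\}$ as $K\to\infty$.
\end{corollary}
These statements follow from the three theorems below.

\subsection{Losses of the Two Methods}
In the next two theorems, $H$ has DS dimension at most $d$ or pseudo-dimension at most $d$,
and $\mu$ and $h\in H$ are arbitrary.
\begin{theorem}[The loss of the label-dropping method]
\label{th:drop}
For $T\ge d$,
\[
E[L_T(h)]\le\frac{5d}{\epsilon}\ln K+
\frac{d\ln(4K\beta^2/\epsilon^4)}{1+\ln\beta-3\epsilon}\,\ln\frac{\beta T}{d}.
\]
\end{theorem}
\begin{theorem}[The loss of the graded-weight method]
\label{th:graded}
For $\alpha\ge2$ and $T\ge1$,
\[
E[L_T(h)]\le d\ln(eK\alpha)+
d(1+\ln T)\bigl\{\kappa(1+21\alpha^{-\epsilon^2})+4\alpha^{-\epsilon}\ln K\bigr\}.
\]
\end{theorem}

\subsection{Lower Bounds}
\begin{theorem}[Lower bounds for all methods]
\label{th:lower}
\mbox{}
\begin{enumerate}
\item[(a)] For every integer $m\ge1$,
\[
R_T(d,K,\infty)\ge d\max\bigl\{(1-e^{-T/d})\ln K,\ (1-e^{-T/(dm)})\ln m\bigr\}.
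\]
\item[(b)] For every $0<\theta<1$,
\[
c^-\ge\frac{(1-\theta)\ln(K-1)}{(1+\alpha\theta)\ln(1/\theta)},\qquad
R_T(d,K,\alpha)\ge\frac{d\ln(K-1)}{18}\biggl\{\frac{\ln(T/d)}{\ln(2\beta)}-2\biggr\}.
\]
\item[(c)] If $d,K\to\infty$ and $\alpha$ stays bounded, then
$c^-\ge(1-o(1))\ln K/(1+\ln\beta)$.
\end{enumerate}
The classes used for (a) and (b) also have pseudo-dimension at most $d$.
\end{theorem}
Part (b) uses $d$ copies of the prefix class.
There, one long input exposes all earlier letters, which is too helpful to the learner
when $\alpha$ is moderate.
In part (c), an input carries only shares of the earlier labels,
and nearly $d$ independent shares are needed to expose anything.

\section{Discussion}
\label{sec:disc}
\subsection{Relation to Regret with Arbitrary Outcomes}
The upper bounds do not require the labels to be observed.
Let $f_0,\dots,f_{K-1}$ be known densities on any outcome space,
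and let the expert $h$ predict the outcome $z_n$ with $f_{h(x_n)}$.
Treat the labels as latent variables, and define
\[
P(z_1,\dots,z_n)=\sum_{y_1,\dots,y_n}\ \prod_{i=1}^nQ_i(y_i|y_1,\dots,y_{i-1})f_{y_i}(z_i).
\]
These densities are consistent in $n$ and use only the inputs available in round $n$.
Their conditionals therefore form a valid predictor.
Keeping the single term with $y_i=h(x_i)$ for all $i$, we obtain
\[
\sup_{z_1,\dots,z_T}\ \ln\frac{\prod_{n=1}^Tf_{h(x_n)}(z_n)}{P(z_1,\dots,z_T)}\le L_T(h).
\]
Thus each bound on $L_T(h)$ is a regret bound for adversarial outcomes.
The lower bounds apply when the $f_y$ have disjoint supports.
We do not claim them for every choice of the $f_y$.

\subsection{A Variant with the Hypothesis Chosen in Hindsight}
Let $\alpha=0$. In \cite{WHGS,WS}, the hypothesis may depend on all $T$ inputs.
For $K\le T$ and $d\le\sqrt T$, this does not change the order of the loss.
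\begin{theorem}
\label{th:hind}
Let $H$ have DS dimension at most $d$ or pseudo-dimension at most $d$.
There is a predictor such that, for all $\mu$, $T\ge d$ and $0<\zeta<1$,
with probability at least $1-\zeta$,
\[
\sup_{h\in H}L_T(h)\le4\log_2K\,\Bigl\{3d\ln\frac{eKT}{d}+\ln\frac1\zeta\Bigr\}.
\]
\end{theorem}
A \emph{stochastic sequential cover} at scale $\Delta$ is a set $G$ of functions of
finite input sequences with the following property \cite{WHGS}.
For every $\mu$, with probability at least $1-1/T$, each $h\in H$ has some $g\in G$ with
$|g(x_1,\dots,x_n)-h(x_n)|\le\Delta$ for all $n\le T$.
The covering entropy is the least possible $\ln|G|$.
\begin{corollary}
\label{cor:cover}
Let $T\ge\max\{T_0,d^2\}$, where $T_0$ is an absolute constant.
\begin{enumerate}
\item[(a)] For $2\le K\le T$, the largest covering entropy at scale $0$ among classes
with $K$ labels and DS dimension at most $d$ is $\Theta(d\ln K\ln T)$.
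\item[(b)] For $1/T\le\Delta\le1/6$, the largest covering entropy at scale $\Delta$ among
$[0,1]$-valued classes of pseudo-dimension at most $d$ is $\Theta(d\ln(1/\Delta)\ln T)$.
\end{enumerate}
\end{corollary}
For $K=2$, the order $d\ln T$ in (a) is the theorem of \cite{WS}.
In (b), a fixed design has covering entropy $O(d\ln(T/\Delta))$.
At scale $1/T$, sequential covers can therefore need $\exp\{\Theta(d\ln^2T)\}$ elements,
although fixed-design covers have size $T^{O(d)}$.

\subsection{Comparison of the Methods and Remaining Cases}
The label-dropping method has the optimal order in every regime,
after $\beta$ is reduced to $T/d$ if it is larger.
Its coefficient bound is roughly the sum of $1$ and $\ln K/(1+\ln\beta)$, with a constant
factor on the first term, and it is sharp when the second term dominates.
For large $\alpha$, the graded-weight method replaces the sum by the maximum.
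This is what locates the transition at $\alpha=K^{1+o(1)}$.

Theorem~\ref{th:coef} does not give the exact coefficient when $K$ and $\alpha$ are both
bounded, or when $d$ is bounded and $\alpha$ is a positive constant.
In these cases, we determine only the order.
Both methods sum over subsets of size up to $d$, and we do not claim
a running time polynomial in $d$.

\section{Conclusions}
\label{sec:conc}
We determined the minimax logarithmic loss of sequential multiclass prediction
for every rate of unlabeled data.
Over a long horizon, ignorance of the input distribution multiplies the loss by a factor
of order $\ln K$.
A supply of $\alpha$ unlabeled inputs per round divides this factor by $1+\ln(1+\alpha)$,
until the loss reaches that of a learner who knows the distribution.
In particular, the extra logarithm that can be removed from sequential covers of binary
classes cannot be removed for real-valued classes.

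\appendix
\section*{Appendix}
We first establish the properties of $Z$, then the upper and lower bounds,
and finally their consequences.

\subsection*{Properties of the Partition Function}
For nonempty $V$, we have $Z\ge1$. Since $Z$ is affine in each weight, we can define
\[
\pi_i=w_i\frac{\partial\ln Z}{\partial w_i}=1-\frac{Z|_{w_i=0}}{Z}.
\]
\begin{lemma}
\label{lem:Z}
Let $H$ have DS dimension at most $d$ or pseudo-dimension at most $d$,
and let $\emptyset\ne V\subseteq H$.
\begin{enumerate}
\item[(i)] $Z$ has degree at most $d$ in $w$. Hence $\sum_i\pi_i\le d$.
\item[(ii)] $\delta(V,A+x)\le(K-1)\delta(V,A)$.
Hence $\partial Z/\partial w_i\le(K-1)Z|_{w_i=0}$.
\item[(iii)] $\sum_yZ(V^{x,y},U,w)\le Z(V,U+x,w)$, where $x$ has weight one.
\item[(iv)] $|V_U|\le Z(V,U)\le(eKm/d)^d$ for every $m\ge\max\{|U|,d\}$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof.}
Suppose that $0\neq f\in C(V,A)$.
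No line meets the support of $f$ in exactly one point, so this support is a pseudo-cube in $H_A$.
Next, let $z$ be a coordinatewise minimal point of the support.
The sum of $f$ over $\{y:y_i\le z_i\text{ for all }i\}$ is $f(z)\ne0$.
Because line sums vanish, replacing a condition $y_i\le z_i$ by $y_i>z_i$
only changes the sign of such a sum.
Hence all $2^{|A|}$ orthants at $z$ meet $H_A$.
Under either assumption, $|A|\le d$. This proves (i).

Write a function on $\mathcal Y^{A+x}$ as the tuple $(f_y)_{y\in\mathcal Y}$ of its slices.
It belongs to $C(V,A+x)$ exactly when $f_y\in C(V^{x,y},A)$ for all $y$ and $\sum_yf_y=0$.
Thus $C(V,A+x)$ is the kernel of the summation map
\[
\bigoplus_yC(V^{x,y},A)\longrightarrow C(V,A).
\]
An element of the kernel is determined by $K-1$ slices, each in $C(V,A)$. This proves (ii).
The rank--nullity theorem gives
\[
\sum_y\delta(V^{x,y},A)\le\delta(V,A)+\delta(V,A+x),
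\]
and a weighted sum over $A\subseteq U$ gives (iii).

The first inequality in (iv) follows from (iii) by induction on $|U|$,
because $|V_{U+x}|=\sum_y|(V^{x,y})_U|$.
By (i) and (ii), $Z(V,U)\le\sum_{k\le d}\binom{|U|}{k}(K-1)^k$, which gives the second.
The resulting bound on $|V_U|$ is known; see \cite{HMMS} for the DS dimension.\eop

\medskip
By (iii) and Eq.~\ref{eq:p}, whenever $V^{x,y}\neq\emptyset$,
\begin{align}
0\le-\ln p(y|x,V,U,w)\le\ln Z(V,U+x,w)-\ln Z(V^{x,y},U,w).\label{eq:step}
\end{align}
By (ii), $\pi_i\le1-1/K$ if $w_i=1$, and $\pi_i\le1/2$ if $w_i=1/K$.
Convexity of $-\ln(1-\pi)$ then gives
\begin{align}
\ln\frac{Z}{Z|_{w_i=0}}\le
\begin{cases}2\pi_i\ln K&\text{if }w_i=1,\\ 2\pi_i&\text{if }w_i=1/K.\end{cases}
\label{eq:add}
\end{align}
Finally, suppose that the entries of $U$ are i.i.d.\ and independent of $V$.
If $u$ of them have the same weight, symmetry and (i) show that each of these satisfies
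\begin{align}
E[\pi_i]\le d/u.\label{eq:sym}
\end{align}

\subsection*{Proof of Theorem \ref{th:drop}}
For integers $0\le s\le t$, define the free energy
\[
F(s,t)=E\bigl[\ln Z(V_s,(x_{s+1},\dots,x_t))\bigr]\ge0 .
\]
We first show that, for $s<t\le t'$,
\begin{align}
F(s,t')-F(s,t)\le d\ln K+2d\ln\frac{t'-s}{t-s}.\label{eq:cancel}
\end{align}
Let $F_0$ be defined like $F$, with all weights equal to $1/K$.
Lemma~\ref{lem:Z}(i) gives $F_0\le F\le F_0+d\ln K$.
Eqs.~\ref{eq:add} and \ref{eq:sym} give $F_0(s,s+u)-F_0(s,s+u-1)\le2d/u$.
Summing over $t-s<u\le t'-s$ proves Eq.~\ref{eq:cancel}.
Each free energy can be of order $d\ln t$, but this bound depends on the
sample sizes only through a ratio.

The first $n_0\le5d/\epsilon$ rounds cost at most $(5d/\epsilon)\ln K$.
We may therefore assume that $T>n_0$.
All inputs are i.i.d., so by Eq.~\ref{eq:step} the component $(s,t)$ of $Q_n$
has expected loss at most
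\[
\ell(s,t)=F(s-1,t)-F(s,t)\ge0 .
\]
Since $\int_0^1\psi(r)dr=1+\ln\beta$, the normalizing constant satisfies
\[
\Psi=\int_{r_0}^{r_1}\psi(r)dr\ge1+\ln\beta-\epsilon-\frac{\epsilon}{1-\epsilon}
\ge1+\ln\beta-3\epsilon .
\]
Apply Jensen's inequality to the mixture.
For fixed $r$, substitute $\tau=\nu\psi(r)$, and note that $1\le\psi\le\beta$.
The expected loss after round $n_0$ is then at most $I/\Psi$, where
\[
I=\int_{n_0}^{\beta T}\!\!\int_{r_0}^{r_1}\ell(\lceil r\tau\rceil,\lfloor\tau\rfloor)\,dr\,d\tau .
\]
Extend $F$ to real arguments by linear interpolation in the first
and by rounding down the second. The inner integral telescopes:
\begin{align}
I=\int_{n_0}^{\beta T}\bigl\{F(r_0\tau,\tau)-F(r_1\tau,\tau)\bigr\}\frac{d\tau}{\tau}.
\label{eq:I}
\end{align}

Put $M=r_1/r_0\in(1,\beta/\epsilon]$ and $\Lambda=d\ln(4K\beta^2/\epsilon^4)$.
If $\tau<Mn_0$, then $\tau\le5d\beta/\epsilon^2$, and Lemma~\ref{lem:Z}(iv) gives
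\[
F(r_0\tau,\tau)\le d\ln(5eK\beta/\epsilon^2)\le\Lambda .
\]
If $\tau\ge Mn_0$, put $\tau'=\tau/M$, so that $r_0\tau=r_1\tau'$.
For $s=\lfloor r_1\tau'\rfloor$ and for $s=\lceil r_1\tau'\rceil$,
\[
\lfloor\tau'\rfloor-s\ge\epsilon\tau'-2\ge\epsilon\tau'/2,\qquad
\lfloor\tau\rfloor-s\le M\tau' .
\]
The ratio in Eq.~\ref{eq:cancel} is thus at most $2\beta/\epsilon^2$, and
\[
F(r_0\tau,\tau)\le\Lambda+F(r_1\tau',\tau').
\]
We have $d\tau/\tau=d\tau'/\tau'$, and $\tau'$ stays in $[n_0,\beta T]$.
The integral of $F(r_1\tau',\tau')$ is therefore absorbed by the negative term
in Eq.~\ref{eq:I}.
Hence $I\le\Lambda\ln(\beta T/n_0)\le\Lambda\ln(\beta T/d)$.\eop

\subsection*{Proof of Theorem \ref{th:graded}}
Write $Z_n(\nu)=Z(V_n,\tilde U,w(\nu))$ and
\[
A_n=\ln Z(V_{n-1},\tilde U+x_n,w(n))-\ln Z_{n-1}(n).
\]
Summing Eq.~\ref{eq:step} and using $Z_T(T)\ge1$, we obtain
\begin{align}
L_T(h)\le\ln Z_0(1)+\sum_{n=1}^TA_n+\sum_{n=1}^{T-1}\ln\frac{Z_n(n+1)}{Z_n(n)}.
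\label{eq:three}
\end{align}
The first term is at most $d\ln(eK\alpha)$, by Lemma~\ref{lem:Z}(iv) with $m=d\alpha$.

For the second term, note that $w_i(n)=1$ for $i\le\alpha^\epsilon n/2$.
Together with $x_n$, at least $\alpha^\epsilon n/2$ inputs have weight one.
Eqs.~\ref{eq:add} and \ref{eq:sym} give
\begin{align}
E[A_n]\le4d\alpha^{-\epsilon}(\ln K)/n.\label{eq:An}
\end{align}

For the third term, fix $n$ and $\nu\ge1$, and write $Z=Z_n(\nu)$
and $\partial_i=\partial/\partial w_i$.
The weights are continuous and piecewise smooth in $\nu$, with
$0\le\nu w_i'(\nu)\le\kappa(w_i+\omega)$. Apart from the break points,
\begin{align}
\nu\frac{d\ln Z}{d\nu}\le\kappa d+\kappa\omega\sum_{i<\alpha\nu}\partial_i\ln Z.
\label{eq:deriv}
\end{align}
Put $\bar K=\max\{K,\alpha\}$, so that $\omega\bar K=\alpha^{-\epsilon}$.
Call an index $i<\alpha\nu$ heavy if $w_i\ge1/\bar K$, and light otherwise.
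For a heavy index, $\omega\,\partial_i\ln Z\le\alpha^{-\epsilon}\pi_i$, so
\begin{align}
\omega\sum_{i\text{ heavy}}\partial_i\ln Z\le d\alpha^{-\epsilon}.\label{eq:heavy}
\end{align}
Every $j\le\alpha^\epsilon\nu(\bar K/2)^{1/\kappa}$ is heavy.
The number $N$ of heavy indices therefore satisfies
\[
N\ge\tfrac14\alpha^\epsilon\nu\bar K^{1/\kappa}=\tfrac14\alpha\nu\,\alpha^{-\epsilon/\kappa}.
\]

Take a light index $i$ and a heavy index $j$, and expand
\[
Z=a+b_iw_i+b_jw_j+b_{ij}w_iw_j .
\]
The set $V_n$ is independent of the supplementary inputs.
Exchanging $\tilde x_i$ and $\tilde x_j$ shows that $(a,b_i)$ and $(a,b_j)$ have the same law.
Lemma~\ref{lem:Z}(ii) gives $b_i\le\bar Ka$, $b_{ij}\le\bar Kb_i$ and $\partial_i\ln Z\le\bar K$.
Let $\phi(z)=z/(2+z)$, which satisfies $\min\{1,2z\}\le5\phi(z)$ for $z\ge0$.
Since $\bar Kw_j\ge1$ and $b_iw_i\le a$,
\[
\partial_i\ln Z\le\bar K\min\Bigl\{1,\frac{2w_jb_i}{a}\Bigr\}
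\le5\bar K\phi\Bigl(\frac{w_jb_i}{a}\Bigr),\qquad
\pi_j\ge\phi\Bigl(\frac{w_jb_j}{a}\Bigr).
\]
Hence $E[\partial_i\ln Z]\le5\bar KE[\pi_j]$.
Averaging over the heavy $j$ gives $E[\partial_i\ln Z]\le5\bar Kd/N$.
There are at most $\alpha\nu$ light indices, and $1/\kappa\le1-\epsilon$. Therefore
\begin{align}
\omega\sum_{i\text{ light}}E[\partial_i\ln Z]
\le20d\alpha^{-\epsilon+\epsilon/\kappa}\le20d\alpha^{-\epsilon^2}.\label{eq:light}
\end{align}
Integrating Eq.~\ref{eq:deriv} with Eqs.~\ref{eq:heavy} and \ref{eq:light}, we obtain
\[
E\biggl[\ln\frac{Z_n(n+1)}{Z_n(n)}\biggr]\le\kappa d(1+21\alpha^{-\epsilon^2})\ln\frac{n+1}{n}.
\]
Substituting this and Eq.~\ref{eq:An} into Eq.~\ref{eq:three} proves the theorem.\eop

\subsection*{Proof of Theorem \ref{th:lower}}
In each part, we draw $(\mu,h)$ at random and bound the average loss from below.
If a label is uniform on $q$ values given all that the learner has seen,
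its conditional expected loss is at least $\ln q$.

\paragraph{Part (a).}
Let $\mu$ be uniform on $d$ points, and let $h$ be uniform among all $K^d$ functions on them.
Each point appears with probability at least $1-e^{-T/d}$, and then costs $\ln K$.

For the second bound, let $\mu$ be uniform on $d$ blocks of $m$ points.
Let $h$ be $1$ at one point of each block, chosen uniformly and independently,
and $0$ elsewhere.
Two points of one block are never both labeled $1$, so the VC dimension is at most $d$.
The loss is at least the conditional entropy of the labels given all inputs.
A block in which $k$ distinct points appear contributes at least $(k/m)\ln m$,
and $E[k/m]\ge1-e^{-T/(dm)}$.

\paragraph{Part (b).}
Take $d$ disjoint copies of the input space of the prefix class, and call them blocks.
A hypothesis has one infinite word for each block.
Among more than $d$ distinct inputs, two lie in the same block,
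say $x$ and $x'$ with $x'$ at least as long as $x$.
All hypotheses with $h(x')\ne0$ have the same value at $x$.
Hence the DS dimension and the pseudo-dimension are at most $d$.

Draw all letters independently and uniformly.
In each block, call the true prefix of length $j-1$ level $j$,
and give it the mass $m_j=(1-\theta)\theta^{j-1}/d$.
The higher levels of that block have the total mass $\bar m_j=\theta^j/d$.
Say that level $j$ is paid in round $n$ if $x_n$ is its first appearance among the main inputs
and no higher level of the block has been seen in either sequence.
The label is then uniform on $K-1$ values.
Put
\[
\xi_j=m_j+\beta\bar m_j=\theta^{j-1}(1+\alpha\theta)/d .
\]
Suppose that $\xi_j<1$. By $1-z\ge e^{-z/(1-z)}$, the probability that level $j$
is paid by round $T$ is
\[
\sum_{n=1}^Tm_j(1-m_j-\bar m_j)^{n-1}(1-\bar m_j)^{\lfloor\alpha n\rfloor}
\ge\frac{1-\theta}{1+\alpha\theta}\cdot
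\frac{\xi_j(1-e^{-T\xi_j})}{e^{\xi_j/(1-\xi_j)}-1}.
\]
As $T\to\infty$, the last factor tends to one uniformly over the levels with
$(\ln T)/T\le\xi_j\le1/\ln T$.
Each block has $(1+o(1))\ln T/\ln(1/\theta)$ such levels. This gives the bound on $c^-$.

For the second bound, take $\theta=1/(2\beta)$. The first factor is at least $1/3$.
For $3\le j\le1+\ln(T/d)/\ln(2\beta)$, we have $1/T\le\xi_j\le1/2$,
and the last factor is at least $1/6$.
Each block has at least $\ln(T/d)/\ln(2\beta)-2$ such levels.

\paragraph{Part (c): the class.}
Fix $0<\epsilon<1$ and an integer $b\ge1$.
By Bertrand's postulate, there is a prime $q$ with $(K-1)/2\le q\le K-1$.
We may assume that $b<\min\{d,q\}$.
Put $D=d+1-b$, and let $J\ge D$ be the number of levels.
Consider pairs $(j,a)$ with level $1\le j\le J$ and $a\in\{0,\dots,q-1\}$.
Call a set of pairs \emph{sparse} if it has at most $b$ pairs on each level.
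The \emph{rank} of a set of pairs is the size of its largest sparse subset.

For a large prime $p\ge q^b$, we choose $u_{j,k}\in\mathbb F_p^D$ and put
\[
\lambda_{j,a}=\sum_{k=0}^{b-1}a^ku_{j,k}.
\]
Any $b$ of the vectors on one level span all vectors on that level.
We require two further properties:
the vectors of each sparse set of size $D$ form a basis,
and those of each sparse set of size $D-1$ form a basis together with $e_1=(1,0,\dots,0)$.
Each requirement says that a determinant is nonzero.
The determinant is a nonzero polynomial in the entries of the $u_{j,k}$,
because the vectors of a sparse set can be prescribed freely by interpolation.
The product of these polynomials has degree bounded independently of $p$,
so a valid choice exists for large $p$.
In particular, the vectors of a set of rank less than $D$ do not span $e_1$.

Number the polynomials over $\mathbb F_q$ of degree less than $b$
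by distinct elements of $\mathbb F_p$.
A hypothesis is a sequence $(g_j,v_j)_{j\le J}$, where $g_j$ is such a polynomial
and $v_j\in\mathbb F_p^D$ has the number of $g_j$ as its first coordinate.
The hypothesis \emph{owns} the inputs
\[
x_{j,a}=\bigl(j,\ a,\ \langle\lambda_{j,a},v_1\rangle,\dots,\langle\lambda_{j,a},v_{j-1}\rangle\bigr).
\]
It gives $x_{j,a}$ the label $1+g_j(a)\in\{1,\dots,q\}$, and all other inputs the label $0$.
The input space consists of all tuples of this shape and one dummy point.

We check that the DS dimension is at most $d$.
Suppose that there is a pseudo-cube on more than $d$ inputs, which are necessarily distinct.
By moving along lines, we can remove zero entries one at a time.
We reach the pattern of some $h$ that owns all these inputs.
It suffices to find an input $x$ among them such that every $h'$
that agrees with $h$ on the others also agrees with it at $x$.
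\begin{itemize}
\item If some level $j$ contains $b+1$ of the inputs, let $x$ be one of these.
The other $b$ inputs and their labels determine $g_j$,
and they determine $\langle\lambda_{j,a},v_i\rangle$ for all $a$ and all $i<j$.
\item Otherwise the set is sparse. Let $x$ lie on its lowest level $j$.
At least $D$ inputs lie on higher levels, and they determine $v_1,\dots,v_j$ and hence $g_j$.
\end{itemize}
In both cases $h'(x)=h(x)$, which contradicts the definition of a pseudo-cube.

\paragraph{Part (c): the loss.}
Draw the $(g_j,v_j)$ independently and uniformly. Put
\[
\eta=\frac{b(1+\ln\beta)}{(1-\epsilon)D},\qquad m_j=(1-e^{-\eta})e^{-\eta(j-1)}\quad(j\ge1).
\]
Under $\mu$, we draw a level $j$ with probability $m_j$ and a uniform $a$.
The input is $x_{j,a}$ if $j\le J$, and the dummy point otherwise.
Choose $J$ so large that $e^{-\eta J}\le1/T$.

The pairs drawn are independent of $h$, so we condition on them.
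Let $(j,a)$ be the pair of round $n$, with $j\le J$. Consider two conditions.
\begin{enumerate}
\item[(A)] Fewer than $b$ earlier main inputs are on level $j$, and none has the pair $(j,a)$.
\item[(B)] The pairs seen on levels above $j$, in either sequence, have rank less than $D$.
\end{enumerate}
Under these conditions, the observations depend on $(g_j,v_j)$ in only two ways.
They contain fewer than $b$ values of $g_j$, all at arguments other than $a$.
They also contain inner products of $v_j$ with vectors whose span excludes $e_1$.
Some vector with first coordinate $1$ is orthogonal to this span.
Translating $v_j$ by its multiples shows that the inner products are independent of $g_j$.
Hence the label is uniform on $q$ values.

Let $n$ be so large that $nm_1>(1-\epsilon)b$, and let $j_n$ be the least $j$ with
$nm_j\le(1-\epsilon)b$. The level drawn in round $n$ is at least $j_n$ with probability
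\[
\frac{m_{j_n}}{1-e^{-\eta}}\ge\frac{(1-\epsilon)b}{n(e^\eta-1)} .
\]
Fix a pair $(j,a)$ with $j_n\le j\le J$.
The number of earlier main inputs on level $j$ is binomial with mean at most $(1-\epsilon)b$.
By Chebyshev's inequality and a union bound, (A) fails with probability at most
$1/(\epsilon^2b)+b/q$.

Let $\rho$ be the rank of the pairs on levels above $j_n$ among the other inputs seen.
There are at most $\beta n$ of these inputs, so
\[
E[\rho]\le\sum_{k\ge1}b\min\{1,\beta e^{-\eta k}\}\le\frac{b(1+\ln\beta)}{\eta}=(1-\epsilon)D .
\]
Deleting one draw lowers $\rho$ by at most one, and at most $\rho$ draws have this effect.
The Efron--Stein inequality states that
$\mathrm{Var}[\rho]\le\sum_iE[(\rho-\rho_i)^2]$ whenever $\rho_i$ does not depend on draw $i$.
It follows that $\mathrm{Var}[\rho]\le E[\rho]\le D$.
Thus (B) fails with probability at most $1/(\epsilon^2D)$.

The expected number of rounds with the dummy point is at most one.
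Summing over $n$, we obtain
\[
c^-\ge\frac{(1-\epsilon)b\ln q}{d(e^\eta-1)}
\biggl(1-\frac1{\epsilon^2b}-\frac bq-\frac1{\epsilon^2D}\biggr).
\]
As $d,K\to\infty$ with $\beta$ bounded, we have $\eta\to0$. The right-hand side is then
\[
\Bigl\{(1-\epsilon)^2\Bigl(1-\frac1{\epsilon^2b}\Bigr)+o(1)\Bigr\}\frac{\ln K}{1+\ln\beta}.
\]
Now let $b\to\infty$ and then $\epsilon\to0$.\eop

\subsection*{Proof of Theorem \ref{th:order}}
Apply Theorem~\ref{th:drop} with $\epsilon=1/4$ and with $\beta$ replaced by
$\beta'=\min\{\beta,T/d\}$. Since $\ln(\beta'T/d)\le2\ln(T/d)$, the loss is
\[
O\biggl(d\ln K+d\ln\frac Td+\frac{d\ln K\ln(T/d)}{1+\ln\beta'}\biggr).
\]
If $\beta'\neq\beta$, the last term is at most $d\ln K$. This proves the upper bound.

Theorem~\ref{th:lower}(a) with $m=\lfloor T/d\rfloor$ gives $R_T=\Omega(d\ln(KT/d))$,
which suffices for $K=2$. It also gives $d\ln K\le2R_T$.
Combining this with part (b), we obtain
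\[
d\ln(K-1)\frac{\ln(T/d)}{\ln(2\beta)}\le18R_T+2d\ln K\le22R_T .
\]
This gives the remaining term for $K\ge3$.\eop

\subsection*{Proof of Theorem \ref{th:coef}}
It suffices to show that each subsequence has a further subsequence
along which the claim holds.

For the upper bound, suppose first that $\ln K/(1+\ln\beta)\to\infty$.
Theorem~\ref{th:drop} gives $c^+/c_*\le1/(1-3\epsilon)+o(1)$.
If instead this ratio is bounded, then $K\beta\to\infty$ forces $\alpha\to\infty$,
and $\alpha^{-\epsilon}\ln K\to0$.
Theorem~\ref{th:graded} gives $c^+/c_*\le(1+\epsilon)/(1-\epsilon)+o(1)$.
In both cases, $\epsilon$ is arbitrarily small.

For the lower bound, Theorem~\ref{th:lower}(a) with $m=\lfloor T/(d\ln T)\rfloor$
gives $c^-\ge1$.
If $\beta\to\infty$, part (b) with $\theta=1/(\beta\ln\beta)$ gives
$c^-\ge(1-o(1))(\ln K-\ln2)/\ln\beta$. Together with $c^-\ge1$, this proves the claim.
If $\alpha=0$, then $K\to\infty$, and part (b) with $\theta\to1$ gives $c^-\ge\ln(K-1)$.
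In the remaining case, $\beta$ is bounded and $d,K\to\infty$, so part (c) applies.\eop

\subsection*{Proof of Corollary \ref{cor:value}}
Theorem~\ref{th:order} with $\alpha=T$ and Theorem~\ref{th:lower}(a) give
$R_T(d,K,\infty)=\Theta(d\ln K+d\ln(T/d))$.
Theorem~\ref{th:order} with $\alpha=0$ gives $R_T(d,K,0)=\Theta(d\ln K\ln(T/d))$.
Division proves the first statement.
The second follows from Theorem~\ref{th:lower}(a) and from Theorem~\ref{th:coef}
with $\alpha\to\infty$. The third is a special case of Theorem~\ref{th:coef}.\eop

\subsection*{Proof of Theorem \ref{th:hind}}
Let $\chi_1,\chi_2,\dots$ be independent fair bits. Start from $V=H$ and $U=\emptyset$.
In round $n$, form $p(\cdot|x_n,V,U)$.
Then replace $V$ by $V^{x_n,y_n}$ if $\chi_n=1$, and replace $U$ by $U+x_n$ if $\chi_n=0$.
The predictor $Q_n$ is the average of these distributions over the bits.

Fix the inputs and $h$. With $(V,U)$ the state before round $n$, put
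\[
A_n=\ln\frac{Z(V,U+x_n)}{Z(V,U)},\qquad
B_n=\ln\frac{Z(V,U)}{Z(V^{x_n,y_n},U)},\qquad
S=\sum_{n=1}^T(1-\chi_n)A_n .
\]
The quantity $\ln Z(V,U)$ starts at zero and stays nonnegative.
Hence $\sum_n\chi_nB_n\le S$.
The bit $\chi_n$ is independent of $(A_n,B_n)$.
By Jensen's inequality and Eq.~\ref{eq:step},
\begin{align}
L_T(h)\le E_\chi\Bigl[\sum_n(A_n+B_n)\Bigr]\le4E_\chi[S].\label{eq:path}
\end{align}

Now condition on the multiset of the $T$ inputs, whose order is uniformly random.
The loss depends on $h$ only through its pattern on this multiset.
By Lemma~\ref{lem:Z}(iv), there are at most $(eKT/d)^d$ patterns.
Fix one pattern, the bits, and the inputs in the rounds with $\chi_n=1$.
This fixes $V$ in every round.

Reveal the remaining inputs in reverse order.
Given the later ones, the $u$-th entry of $U$ is uniform among the first $u$ entries.
Let $n$ be its round, and put $\lambda=1/\log_2K$.
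By convexity on $[0,1-1/K]$,
\[
e^{\lambda A_n}=(1-\pi_u)^{-\lambda}\le1+2\pi_u .
\]
By Lemma~\ref{lem:Z}(i), the conditional expectation is at most $1+2d/u$. Therefore
\[
E[e^{\lambda S}]\le\prod_{u=1}^T\Bigl(1+\frac{2d}u\Bigr)
=\binom{T+2d}{2d}\le\Bigl(\frac{3eT}{2d}\Bigr)^{2d}.
\]
By Eq.~\ref{eq:path} and Jensen's inequality, the same bound holds for
$E[e^{\lambda L_T(h)/4}]$ for each pattern. Summing over the patterns gives
\[
E\Bigl[\sup_he^{\lambda L_T(h)/4}\Bigr]\le(eKT/d)^{3d}.
\]
Markov's inequality completes the proof.\eop

\subsection*{Proof of Corollary \ref{cor:cover}}
Let $L$ be the bound of Theorem~\ref{th:hind} for $\zeta=1/T$, and put $N=\lceil e^L\rceil$.
As in arithmetic coding, the predictor assigns nested half-open subintervals of $[0,1)$
to label sequences, with lengths equal to their probabilities.
For $0\le k<N$, let $g_k$ output the labels whose intervals contain $k/N$.
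Its output in round $n$ depends only on $x_1,\dots,x_n$.
Every interval of length at least $e^{-L}$ contains such a point.
Hence $\{g_k\}$ is a cover, and $\ln N=O(d\ln K\ln T)$.

Conversely, let $G$ be a cover at scale $0$.
Form the Bayes mixture with weight $1/2$ on the uniform predictor
and weight $1/(2|G|)$ on each element of $G$.
Its expected loss is at most $\ln(2|G|)+\ln K$.
The classes of Theorem~\ref{th:lower}(a) for $K=2$ and (b) for $K\ge3$
then give $\ln|G|=\Omega(d\ln K\ln T)$, provided that $T_0$ is large enough.
This proves (a).

For the upper bound in (b), round the values into $K=\lceil1/\Delta\rceil$
consecutive intervals of equal length.
This does not increase the pseudo-dimension, so the first paragraph applies.
For the lower bound, take the class of Theorem~\ref{th:lower}(b) with
$K-1=\lfloor1/(3\Delta)\rfloor\ge2$, and divide its labels by $K-1$.
Distinct values differ by at least $3\Delta$.
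A cover at scale $\Delta$ can thus be rounded to a cover at scale $0$,
and the second paragraph applies.\eop

\end{document}
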